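# Upper Bounds for Projected Polytopes:

Claude

*Autonomous unpublished manuscript*

# Exact facet and vertex maxima when few variables are eliminated, and the order of growth in general

**Abstract**

We study how many faces can appear when a $(d+k)$-dimensional polytope with at most $q$ facets is projected to $\mathbb R^d$, where $d\ge2$ and $q>d+k$. If $d\ge k+2$, the largest possible number of facets is shown to be exactly
$$\binom{\lfloor (q+k+1)/2\rfloor}{k+1}+\binom{\lfloor (q+k)/2\rfloor}{k+1},$$
and for large $q$ the condition on $d$ cannot be weakened. If $d\ge k+1$, the largest possible number of vertices equals McMullen's bound for the unprojected polytope. A duality then gives both maxima for every $k$ when $q\le 3d-1$. For $d>k\ge1$, one polytope maximises all but at most $2k-1$ of the face numbers, and for $k=1$ it maximises all of them. Finally, for all parameters the maximum number of $j$-faces lies between $(q/3s)^s$ and $(22q/s)^s$, for an explicit integer $s$.

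## 1 Introduction

Eliminating variables from a system of linear inequalities is a basic step in reachability analysis, parametric programming and quantifier elimination. Geometrically it is the projection of a polytope. Jones, Kerrigan and Maciejowski [7] gave an algorithm, Equality Set Projection (ESP), whose cost on non-degenerate input is proportional to the number of facets that it returns. They observed that the growth of this number is what eventually limits the method.

An output sensitive running time leaves open how large the output can be. For the conversion between vertices and halfspaces, this is settled exactly by McMullen's Upper Bound Theorem [9]. For projection there are three parameters: the number $q$ of inequalities, the number $d$ of variables that are kept and the number $k$ that are eliminated.

McMullen's theorem gives two upper bounds, one from the polytope and one from its projection cone. The difficulty is to decide whether they can be attained. The first, for example, requires a polytope with as many vertices as possible, all of which survive the projection.

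In this paper we construct such polytopes for every $q$, provided that $d\ge k+1$. A related construction gives the exact maximum number of facets when $d\ge k+2$. For $k=1$ we determine every face number, which requires a third upper bound. Outside these ranges and the further ones listed in Theorem 7, we obtain the order of growth but not the exact maximum.

### 1.1 Related Work

Earlier results on the size of a projection come from three sources: elimination algorithms, extremal constructions and exact theorems for special cases.

Fourier–Motzkin elimination gives $\lfloor q^2/4\rfloor$ inequalities after one step, and a doubly exponential bound when it is iterated. Combining $k+1$ inequalities at a time, as in [13], gives $\binom q{k+1}$. Block elimination produces one inequality for each extreme ray of the projection cone, and Balas [4] gave an invertibility condition under which none is redundant. Tiwary [17] showed that output sensitive projection is NP-hard for general input.

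Amenta and Ziegler [2, 3] used deformed products to show that, for fixed $n$, a planar shadow of an $n$-polytope with $q$ facets can have $\Theta(q^{\lfloor n/2\rfloor})$ vertices. Their polytopes match McMullen's bound in order of magnitude, but not in general in the leading constant. In the plane the exact bound can fail [12]. Projected deformed products were developed further in [16, 19], and topological obstructions to the survival of vertices are given in [15]. Our Section 7 is a variant of the deformed product construction.

Adiprasito and Sanyal [1] proved an exact upper bound theorem for Minkowski sums, in terms of the vertex numbers of the summands. For polytopes given by inequalities, the case $d=2$, $k=1$ is elementary (see [11] for its polar form). We are not aware of an earlier determination of the maxima in Corollary 8 or Theorem 9 in general dimension.

The matrices in Section 4 realise Lawrence oriented matroids [8], and the sign rules that we derive for them are known; see [14]. Obtaining neighbourliness from pairs of lexicographic liftings is the idea behind Padrol's Gale sewing [10]. The new ingredient is a choice of signs and of projection for which the faces survive.

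Section 2 collects the background and Section 3 states the results. Sections 4 and 5 construct the extremal polytopes. Section 6 treats one eliminated variable, and Section 7 finds the order of growth. Section 8 draws consequences for projection algorithms, and Section 9 lists what remains open.

### Notation

Throughout, $d\ge2$, $k\ge0$, $q\ge d+k+1$ and $0\le j\le d-1$. We write
$$n\triangleq d+k,\qquad m\triangleq q-n-1,\qquad r\triangleq\lfloor n/2\rfloor,\qquad j^*\triangleq d-1-j,$$
and $[q]\triangleq\{1,\dots,q\}$. The number of $j$-dimensional faces of a polytope is $f_j$. The rows of a matrix $D$ indexed by $\mathsf E$ form $D_{\mathsf E}$. For a subspace $L\subseteq\mathbb R^q$, the cone of its non-negative vectors is $L_+$.

## 2 Polytopes and Projections

This section recalls McMullen's theorem and describes a projection by a pair of subspaces.

### 2.1 Equality Sets and Face Numbers

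We consider polytopes
$$P=\{(x,y)\in\mathbb R^d\times\mathbb R^k\mid Cx+Dy\le b\},\qquad b\in\mathbb R^q,$$
and the projection $\pi(x,y)=x$. The system is *admissible* if $P$ is bounded and some point satisfies every inequality strictly. Redundant inequalities are allowed, so every $n$-polytope with at most $q$ facets has an admissible description. We define
$$F_j(q,d,k)\triangleq\max f_j(\pi(P)),$$
where the maximum is over all admissible systems.

As in [7], the *equality set* of a non-empty face is the set $\mathsf E\subseteq[q]$ of all inequalities that are tight throughout it. The face is denoted by $P_{\mathsf E}$.

Let $M_j(q,n)$ be the number of $j$-faces of the polar of the cyclic $n$-polytope with $q$ vertices. In particular,
$$M_0(q,n)=\binom{q-\lceil n/2\rceil}{q-n}+\binom{q-\lfloor n/2\rfloor-1}{q-n}.\tag{1}$$

**Theorem 1.** *([9]; see [18, Ch. 8]) Let $P$ be an $n$-polytope with at most $q$ facets.*

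1. *For every $i$, $f_i(P)\le M_i(q,n)$.*
2. *Equality holds for every $i$ if $P$ is simple, has $q$ facets and any $\lfloor n/2\rfloor$ of them meet.*
3. *If $P$ is simple, then $f_i(P)=\sum_{l=0}^n\binom{n-l}{i}h_l$, where $h_0=1$ and each $h_l$ is at most the corresponding number for the polar of the cyclic $n$-polytope with $q$ vertices.*

### 2.2 Slack Spaces and Duality

**Definition 2.** A *$(q,d,k)$-pair* consists of subspaces $K\subset L\subseteq\mathbb R^q$, of dimensions $k$ and $n+1$, such that $L$ and $K^\perp$ each contain a strictly positive vector. An *equality set of $L$* is the set of zero coordinates of a non-zero vector of $L_+$.

**Lemma 3.** *An admissible system gives a pair $K=\operatorname{range}D$, $L=\operatorname{range}[\,b\ C\ D\,]$, and every pair arises in this way. The cone $L_+$ is a cone over $P$, with the same equality sets. Its image in $L/K$ is a cone over $\pi(P)$.*

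*Proof.* The slack vector $b-Cx-Dy$ of a strictly feasible point is positive. Since $P$ is bounded, $[\,C\ D\,]$ has rank $n$ and $v^T[\,C\ D\,]=0$ for some $v>0$. Then $v\in K^\perp$ and $v^Tb>0$, so $\dim L=n+1$. Every non-zero $u\in L_+$ has $v^Tu>0$, and is therefore a positive multiple of the slack vector of a unique point of $P$. Reducing modulo $K$ discards $y$ and retains $x$.

Conversely, choose positive vectors $b\in L$ and $v\in K^\perp$. Extend any basis $D$ of $K$ to a basis $[\,C\ D\,]$ of $L\cap v^\perp$. The resulting system is admissible. □

The next proposition exchanges $k$ with $m$. Note that $(K^\perp)_+=\{v\ge0\mid v^TD=0\}$ is the usual projection cone.

**Proposition 4.** $F_j(q,d,k)=F_{j^*}(q,d,m)$.

*Proof.* If $K\subset L$ is a $(q,d,k)$-pair, then $L^\perp\subset K^\perp$ is a $(q,d,m)$-pair, and conversely. The inner product identifies $K^\perp/L^\perp$ with the dual space of $L/K$. By Farkas' lemma, $v\in K^\perp$ is non-negative on $L_+$ if and only if $v+L^\perp$ contains a non-negative vector. The images of $L_+$ and $(K^\perp)_+$ in these quotients are therefore dual cones. Hence the $j$-faces of one projection correspond to the $j^*$-faces of the other. □

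### 2.3 Faces of a Projection

**Lemma 5.** $f_j(\pi(P))\le f_j(P)$.

*Proof.* Let $G$ be a $j$-face of $\pi(P)$. Its preimage is a face of $P$. Choose a minimal face $H$ of this preimage with $\dim\pi(H)=j$. If $\dim H>j$, then every fibre of $H$ meets its relative boundary, so some facet of $H$ also has a $j$-dimensional image. This contradicts minimality, and so $\dim H=j$. Since $G=\pi(P)\cap\operatorname{aff}\pi(H)$, different faces $G$ give different faces $H$. □

Recall that vectors *positively span* $\mathbb R^k$ if and only if they have rank $k$ and a linear dependence with all coefficients positive. This property is preserved when further vectors are added. The following criterion is standard [19].

**Lemma 6.** *If $\mathsf E$ is an equality set and the rows of $D_{\mathsf E}$ positively span $\mathbb R^k$, then $\pi$ maps $P_{\mathsf E}$ bijectively onto a face of $\pi(P)$, whose preimage is $P_{\mathsf E}$.*

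*Proof.* Choose $v>0$ with $v^TD_{\mathsf E}=0$. The function $v^T(b-Cx-Dy)_{\mathsf E}$ depends only on $x$, is non-negative on $P$ and vanishes exactly on $P_{\mathsf E}$. Since $D_{\mathsf E}$ has rank $k$, the equations indexed by $\mathsf E$ determine $y$ from $x$. □

We say that such a face *survives*. Distinct surviving faces have distinct images.

## 3 Outline of the Results

The main theorem gives two bounds and conditions under which each is exact.

**Theorem 7.** *For all parameters,*
$$F_j(q,d,k)\le\min\{M_j(q,d+k),\ M_{j^*}(q,d+m)\}.\tag{2}$$
*Furthermore:*

1. *$F_j(q,d,k)=M_j(q,d+k)$ if $4j\le d-k-1$, or $2j\le d-3k+1$, or $2j^*\ge d+m$.*
2. *$F_j(q,d,k)=M_{j^*}(q,d+m)$ if $4j^*\le d-m-1$, or $2j^*\le d-3m+1$, or $2j\ge d+k$.*

*Proof.* Lemma 5 and Theorem 1 give the first bound in (2), and Proposition 4 then gives the second.

Proposition 4 also exchanges statements 1 and 2. It is therefore enough to treat the three conditions that involve $k$. For $k=0$ they follow from Theorem 1, since $M_j(q,d)=\binom q{d-j}=M_{j^*}(q,q-1)$ when $2j\ge d$. For $k\ge1$ each condition implies $d\ge k+1$, and the required polytopes are constructed in Propositions 16 and 18. □

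**Corollary 8.** *If $d\ge k+2$ or $d\ge m+1$, then the maximum number of facets is*
$$F_{d-1}(q,d,k)=\binom{\lfloor (q+k+1)/2\rfloor}{k+1}+\binom{\lfloor (q+k)/2\rfloor}{k+1}.\tag{3}$$
*If $d\ge k+1$ or $d\ge m+2$, then the maximum number of vertices is*
$$F_0(q,d,k)=M_0(q,d+k).\tag{4}$$
*In particular, both formulas hold for every $k$ when $q\le3d-1$.*

*Proof.* Take $j=d-1$ and $j=0$ in Theorem 7. By (1), the right-hand side of (3) is $M_0(q,q-k-1)$. If the hypothesis of either formula fails, then $k+m\ge2d-1$, and so $q\ge3d$. □

For $k=1$, Theorem 7 covers every $j$ except possibly $\lfloor d/2\rfloor$. That case has its own formula.

**Theorem 9.** *Let $k=1$, so that $r=\lceil d/2\rceil$. For $j=\lfloor d/2\rfloor$,*
$$F_j(q,d,1)=M_j(q,d+1)-\binom{\lceil q/2\rceil-1}{r}-\binom{\lfloor q/2\rfloor-1}{r}.\tag{5}$$
*Moreover, a single polytope attains $F_i(q,d,1)$ for all $0\le i\le d-1$.*

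For example, $F_1(6,2,1)=8$, whereas (2) gives $9$. Thus (2) is not always exact. It does always have the correct order of growth, in the following sense.

**Theorem 10.** *Let*
$$s\triangleq\min\left\{d+k-j,\ \left\lfloor\frac{d+k}2\right\rfloor,\ d+m-j^*,\ \left\lfloor\frac{d+m}2\right\rfloor\right\}.$$
*For all parameters, both sides of (2) lie between $\left(\frac q{3s}\right)^s$ and $\left(\frac{22q}s\right)^s$.*

**Remark 11.** For fixed $d$ and $k$, the maximum number of facets is therefore $\Theta(q^{\min\{k+1,\lfloor(d+k)/2\rfloor\}})$. If $d\le k+1$ this is $\mathcal O(q^k)$, while (3) grows like $q^{k+1}$. Hence (3) holds for all large $q$ if and only if $d\ge k+2$.

## 4 A Family of Extremal Polytopes

This section builds polytopes that attain McMullen's bound and that depend on a number of free sign patterns. The signs will be chosen in Section 5.

Assume that $k\ge1$ and $d\ge k+1$. Define
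$$R\triangleq\lfloor (n-1)/2\rfloor,\qquad \delta\triangleq n-1-2R\in\{0,1\},\qquad t_\ell\triangleq\delta+2\ell\quad(0\le\ell\le R).$$
Then $k\le R$ and $t_R=n-1$.

Let $\alpha_0,\dots,\alpha_R:[q]\to\{-1,1\}$ be arbitrary functions. For $0\le t\le n$, put $a_t=\alpha_\ell$ if $t=t_\ell$, and $a_t\equiv1$ otherwise. With $\tau\triangleq(n+1)!$, define the matrix
$$W_{it}\triangleq a_t(i)\,\tau^{it},\qquad i\in[q],\quad 0\le t\le n.$$
We take $L=\operatorname{range}W$. The matrix $D$ consists of the columns $t_0,\dots,t_{k-1}$ of $W$, and $K=\operatorname{range}D$. The last column of $W$ is positive, so $K\subset L$ is a pair as soon as some rows of $D$ positively span $\mathbb R^k$.

**Lemma 12.** *Fix columns $\theta_1<\dots<\theta_p$ of $W$.*

1. *Their minor on rows $i_1<\dots<i_p$ is non-zero and has sign $\prod_l a_{\theta_l}(i_l)$.*
2. *Restricted to these columns, rows $i_0<\dots<i_p$ have a linear dependence $\lambda_0,\dots,\lambda_p$ that is unique up to scale. No coefficient is zero, and*
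$$\operatorname{sign}(\lambda_l/\lambda_{l-1})=-a_{\theta_l}(i_{l-1})\,a_{\theta_l}(i_l).$$

*Proof.* By the strict rearrangement inequality, the diagonal term of the determinant exceeds every other term in absolute value by a factor of at least $\tau$. There are fewer than $\tau$ other terms, which proves the first statement.

By Cramer's rule, we may take $\lambda_l$ to be $(-1)^l$ times the minor that omits row $i_l$. The signs of the minors that omit $i_l$ and $i_{l-1}$ differ only in the factor contributed by column $\theta_l$. □

**Proposition 13.** *For every choice of signs, $L_+$ is a cone over a simple $n$-polytope, and every set of at most $r$ indices is an equality set. This polytope has $M_i(q,n)$ faces of dimension $i$, for each $i$.*

*Proof.* Any $n+1$ rows of $W$ are independent, and $L$ contains a positive vector. This gives the dimension and simplicity.

A non-zero vector $\lambda\in L^\perp$ of minimal support has $n+2$ non-zero entries, which we number from $0$ to $n+1$. The $r+1$ columns $t=n,n-2,\dots,n-2r$ have $a_t\equiv1$. For each of them, entries $t$ and $t+1$ have opposite signs by Lemma 12. Hence $\lambda$ has at least $r+1$ negative entries. The same is true of every non-zero vector of $L^\perp$, because it is a sum of vectors of minimal support whose signs conform to its own.

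Suppose that $|\mathsf E|\le r$ and that no vector of $L$ vanishes on $\mathsf E$ and is positive elsewhere. By the theorem of the alternative, some non-zero $\lambda\in L^\perp$ is non-negative outside $\mathsf E$. It has at most $r$ negative entries, which is a contradiction. The face numbers now follow from Theorem 1. □

We next describe the vertices. Given a set $\{c_1<\dots<c_n\}\subset[q]$, put $c_0=0$ and $c_{n+1}=q+1$. For $0\le t\le n$, *gap $t$* is the set of integers strictly between $c_t$ and $c_{t+1}$.

**Lemma 14.** *If $\{c_1<\dots<c_n\}$ is the equality set of a vertex, then there are signs $s_0,\dots,s_n$ such that*
$$s_t=-s_{t-1}\,a_{t-1}(c_t)\,a_t(c_t)\quad(1\le t\le n),\tag{6}$$
$$a_t(e)=s_t\quad\text{for every }e\text{ in gap }t.\tag{7}$$

*Proof.* Up to a common non-zero factor, the slack of inequality $e$ is the determinant of the rows $e,c_1,\dots,c_n$ of $W$. If $e$ is in gap $t$, then by Lemma 12 this determinant has sign
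$$a_t(e)\cdot(-1)^t\prod_{l\le t}a_{l-1}(c_l)\prod_{l>t}a_l(c_l).$$
Let $s_t$ be the coefficient of $a_t(e)$ in this expression, multiplied by the sign of the common factor. Then (6) is immediate, and (7) says that the slacks are positive. □

In particular, gap $t$ is empty whenever $a_t\equiv1$ and $s_t=-1$.

The last tool is a combinatorial test for survival. A *chain* is a sequence of indices
$$u_1<v_1\le u_2<v_2\le\dots\le u_k<v_k$$
such that $\alpha_{\ell-1}(u_\ell)\ne\alpha_{\ell-1}(v_\ell)$ for every $\ell$.

**Lemma 15.** *If $\mathsf E$ contains a chain, then the rows of $D_{\mathsf E}$ positively span $\mathbb R^k$.*

*Proof.* Put $i_0=u_1$. For $\ell=1,\dots,k$, choose $i_\ell\in\{u_\ell,v_\ell\}$ with $\alpha_{\ell-1}(i_\ell)\ne\alpha_{\ell-1}(i_{\ell-1})$. Then $i_0<\dots<i_k$. By Lemma 12, these rows of $D$ have rank $k$ and a dependence whose coefficients all have the same sign. □

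## 5 Choice of Signs

This section completes the proof of Theorem 7. The first choice of signs makes the projection cone extremal. The second makes every vertex survive under the sole assumption $d\ge k+1$.

### 5.1 Case 1: Alternating Signs

Let $\alpha_\ell(i)=(-1)^i$ for $\ell<k$, and $\alpha_\ell\equiv1$ for $\ell\ge k$. The set $\{1,\dots,k+1\}$ contains a chain, so $K\subset L$ is a pair. Let $P$ be a corresponding polytope.

**Proposition 16.** *For this polytope,*
$$f_j(\pi(P))=\begin{cases}M_{j^*}(q,d+m)&\text{if }2j\ge d+k,\\ M_j(q,d+k)&\text{if }2j\le d-3k+1.\end{cases}$$

*Proof.* By (2), only the lower bounds are needed.

Suppose first that $2j\ge n$, and put $z_i=\tau^{2i}$. The space $K$ consists of the vectors $\big((-1)^i\tau^{\delta i}p(z_i)\big)_i$, where $p$ is a polynomial of degree less than $k$. Every polynomial $\varphi$ of degree at most $q-2$ satisfies
$$\sum_{i=1}^q\frac{\varphi(z_i)}{\prod_{l\ne i}(z_i-z_l)}=0,$$
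and the denominators alternate in sign. Comparing dimensions, we find constants $\beta_i>0$ such that
$$K^\perp=\{(\beta_ih(z_i))_i\mid \deg h\le q-k-1\}.$$
Thus $(K^\perp)_+$ is a cone over the polar of a cyclic polytope of dimension $q-k-1=d+m$.

This polar is simple. Its $j^*$-faces therefore give $M_{j^*}(q,d+m)$ distinct supports $\mathsf E$, each of size $q-(d+m-j^*)=n-j$. The rows of $D_{\mathsf E}$ have a positive dependence, and they have rank $k$ by Lemma 12. Since $n-j\le r$, Proposition 13 shows that $\mathsf E$ is the equality set of a $j$-face of $P$. This face survives.

Now suppose that $2j\le d-3k+1$, which is equivalent to $R-k+1-j\ge k$. Consider a vertex, with the notation of Lemma 14. We have $a_t\equiv1$ for all $t\ge t_*\triangleq\delta+2k-1$, so by (6) the signs $s_{t_*},\dots,s_{n-1}$ alternate. There are $2(R-k+1)$ of them, and each negative one forces $c_{t+1}=c_t+1$. The equality set of the vertex therefore contains $R-k+1$ disjoint pairs of consecutive integers.

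The equality set of a $j$-face is obtained from that of one of its vertices by deleting $j$ indices. At least $k$ of the pairs remain, and they form a chain. Hence every $j$-face survives. □

The two ranges in Proposition 16 omit at most $2k-1$ values of $j$. One polytope therefore maximises all of the other face numbers simultaneously.

### 5.2 Case 2: Staggered Signs

In Case 1 the chains were found only among the later indices of a vertex, which is why the proof needs $d\ge3k-1$ even for $j=0$. We now arrange for each pattern $\alpha_\ell$ to force a sign change in the preceding pattern $\alpha_{\ell-1}$. Let
$$\alpha_\ell(i)\triangleq(-1)^{\lfloor(q+R-i-\ell)/2\rfloor},\qquad 0\le\ell\le R.$$
Each pattern repeats $+,+,-,-$, and successive patterns are shifted by one place.

Call $i$ *leading at level $\ell$* if $q+R-i-\ell$ is odd, and *trailing at level $\ell$* otherwise. The following facts are immediate:

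- $\alpha_\ell(i)\ne\alpha_\ell(i+1)$ if and only if $i$ is trailing at level $\ell$.
- $\alpha_{\ell-1}(i)\ne\alpha_{\ell-1}(i+1)$ if and only if $i$ is leading at level $\ell$.
- The index $q$ is trailing at level $R$.
- $\alpha_{\ell+2}=-\alpha_\ell$.

**Lemma 17.** *Let $\{c_1<\dots<c_n\}$ be the equality set of a vertex. There are integers $1\le g_1<\dots<g_R\le n-1$ such that*
$$\alpha_{\ell-1}(c_{g_\ell})\ne\alpha_{\ell-1}(c_{g_\ell+1}),\qquad 1\le\ell\le R.$$

*Proof.* Fix $\ell\ge1$, and write $t=t_\ell$, $c=c_t$ and $c'=c_{t+1}$. Unless stated otherwise, leading and trailing refer to level $\ell$. Since $a_{t-1}\equiv a_{t+1}\equiv1$, equation (6) gives
$$s_t=-s_{t-1}\alpha_\ell(c),\qquad s_{t+1}=s_{t-1}\alpha_\ell(c)\alpha_\ell(c').$$
By (7), every index between $c$ and $c'$ has $\alpha_\ell$-sign $s_t$. This leaves the following possibilities.

| $s_{t-1}$ | $c$ | Possible values of $c'-c$ |
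|---|---|---|
| $+1$ | leading | $1$ |
| $+1$ | trailing | $1,2,3$ |
| $-1$ | leading | $1,2$ |
| $-1$ | trailing | $1$ |

Call the level *exceptional* if $c$ is trailing and $c'=c+1$. In every other case the set $\{c,\dots,c'-1\}$ contains exactly one leading index. Then $\alpha_{\ell-1}(c)\ne\alpha_{\ell-1}(c')$, and we take $g_\ell=t$.

Suppose that the level is exceptional and $s_{t-1}=-1$. Then gap $t-1$ is empty, so $c_{t-1}=c-1$. This index belongs to the equality set because $t\ge2$, and it is leading. We take $g_\ell=t-1$.

Suppose that the level is exceptional and $s_{t-1}=+1$. Then $s_{t+1}=-1$, so gap $t+1$ is empty. If $\ell=R$, this means that $c'=q$, which is impossible because $c'$ is leading. Hence $\ell<R$ and $c_{t+2}=c'+1$. As $c'$ is leading, we may take $g_\ell=t+1$.

It remains to show that the $g_\ell$ increase. Since $t_{\ell+1}=t_\ell+2$, this could fail only if $g_\ell=t_\ell+1$ and $g_{\ell+1}=t_{\ell+1}-1$. But if $g_\ell=t_\ell+1$, then $c_{t_{\ell+1}}=c+2$ is trailing at level $\ell$, and so is leading at level $\ell+1$. Level $\ell+1$ is then not exceptional, and $g_{\ell+1}=t_{\ell+1}$. □

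Since $k\le R$, the equality set of every vertex contains a chain. In particular $K\subset L$ is a pair. Let $P$ be a corresponding polytope.

**Proposition 18.** *If $4j\le d-k-1$, then every $j$-face of $P$ survives, and so $f_j(\pi(P))=M_j(q,d+k)$.*

*Proof.* The hypothesis is equivalent to $R-2j\ge k$. Let $\mathsf E$ be the equality set of a $j$-face, obtained by deleting $j$ indices from that of a vertex. Apply Lemma 17 to this vertex, and call $\ell$ *damaged* if $c_{g_\ell}$ or $c_{g_\ell+1}$ has been deleted.

Each deletion damages at most two levels, and if it damages two then they are consecutive. The damaged levels can thus be covered by $j$ sets of the form $\{p,p+1\}$. Covering greedily from the left gives at most $j$ such sets that are also disjoint.

Remove these sets from $\{1,\dots,R\}$. At least $k$ levels $\ell_1<\ell_2<\cdots$ remain, and $\ell_p\equiv p\pmod2$. Hence $\alpha_{\ell_p-1}=\pm\alpha_{p-1}$, and the pairs belonging to $\ell_1,\dots,\ell_k$ form a chain in $\mathsf E$. The face survives by Lemma 15, and the count follows from Proposition 13 and (2). □

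## 6 Elimination of One Variable

This section proves Theorem 9. Here $k=1$, $n=d+1$ and $j=\lfloor d/2\rfloor$, so that $n-j=r+1$. We show that the upper and lower surfaces of $P$ must each hide a certain number of $j$-faces.

We first reduce to general position. A small perturbation of an admissible system is admissible, and it changes $P$ and $\pi(P)$ only slightly in the Hausdorff metric. Face numbers of polytopes are lower semicontinuous in this metric [6]. For the upper bound we may therefore assume that no entry of $D$ is zero and that no point is tight for more than $n$ inequalities. Then $P$ is simple, and its equality sets form a simplicial complex.

Let $q_+$ and $q_-$ be the numbers of positive and negative entries of $D$. Let $\Gamma_+$ and $\Gamma_-$ be the complexes of equality sets on which $D$ is positive and negative, respectively. We call all other equality sets *mixed*.

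**Lemma 19.** *The $j$-faces of $\pi(P)$ correspond bijectively to the mixed equality sets of size $r+1$. The complexes $\Gamma_+$ and $\Gamma_-$ are contractible.*

*Proof.* A face with a mixed equality set survives by Lemma 6. If $\mathsf E$ is not mixed, then a small change of $y$ takes a relative interior point of $P_{\mathsf E}$ into the interior of $P$. Thus $P_{\mathsf E}$ is not the preimage of a proper face. This proves the first statement.

The union of the facets with $D_i>0$ is the graph of the continuous function $x\mapsto\max\{y\mid(x,y)\in P\}$ on $\pi(P)$, and so it is contractible. Since $\Gamma_+$ is the nerve of these facets, it is contractible by the nerve theorem [5]. The same argument applies to $\Gamma_-$. □

*Proof of Theorem 9.* Let $\mu$ be the number of $r$-subsets of $[q]$ that are not equality sets, so that $f_{j+1}(P)=\binom qr-\mu$. For $l\ge1$ we have $n-l\le2j+1$, and hence $\binom{n-l}j\ge\binom{n-l}{j+1}$. Statement 3 of Theorem 1 now gives
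$$f_j(P)-f_{j+1}(P)\le M_j(q,n)-M_{j+1}(q,n).$$
Since $M_{j+1}(q,n)=\binom qr$, it follows that
$$f_j(P)\le M_j(q,n)-\mu.\tag{8}$$

The reduced real $(r-1)$-cycles of the full simplex on $q_+$ vertices form a space of dimension $\binom{q_+-1}r$. Requiring a cycle to avoid an $r$-set that is missing from $\Gamma_+$ lowers this dimension by at most one. Every cycle of $\Gamma_+$ is a boundary, so the number of $(r+1)$-sets in $\Gamma_+$ is at least the dimension of its space of $(r-1)$-cycles. The same holds for $\Gamma_-$. The number of unmixed equality sets of size $r+1$ is therefore at least
$$\binom{q_+-1}r+\binom{q_--1}r-\mu.\tag{9}$$
When (9) is subtracted from (8), $\mu$ cancels. By convexity, the sum of the two binomial coefficients is smallest when $|q_+-q_-|\le1$. This gives the upper bound in (5).

Now take the polytope of Section 5.1. It has $|q_+-q_-|\le1$, $\mu=0$ and $f_j(P)=M_j(q,n)$. Since $2(j-1)\le d-2$, the proof of Proposition 16 shows that every equality set of size $r+2$ is mixed. The contractible complexes $\Gamma_\pm$ thus have no simplices of dimension $r+1$, and hence no non-zero $r$-cycles. Their boundary maps in dimension $r$ are injective, so (9) is exact. This proves (5), and by Proposition 16 the same polytope maximises every other face number. □

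## 7 Order of Growth

This section proves Theorem 10. Put $\sigma\triangleq n-j$, so that $k+1\le\sigma\le n$. The statement is invariant under the duality of Proposition 4, and so we may assume that $s=\min\{\sigma,r\}$.

### 7.1 Upper Bound

If $s=\sigma$, then $M_j(q,n)\le\binom qs\le(eq/s)^s$. If $s=r$, then $\binom nj\le2^{n-1}\le4^s$, and (1) gives $M_0(q,n)\le2\binom qs$. Each vertex of a simple polytope lies in $\binom nj$ faces of dimension $j$. Hence
$$M_j(q,n)\le2\cdot4^s\binom qs\le\left(\frac{22q}s\right)^s.$$

### 7.2 Lower Bound

The lower bound is trivial if $q<3s$, so let $q\ge3s$. We couple $s$ planar systems so that each one can cancel the eliminated coordinates of the next.

Write $\min\{n,2\sigma\}=2s+\epsilon$, where $\epsilon\in\{0,1\}$. There are levels $1,\dots,s$, with variables $z_\ell\in\mathbb R^2$. If $\epsilon=1$, there is also a level $0$, with a variable $z_0\in\mathbb R$.

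Since $s+\epsilon\le\sigma\le2s+\epsilon$, we can give the levels sizes $\sigma_\ell\in\{1,2\}$ with sum $\sigma$. We do this so that $\sigma_0=1$ if level $0$ is present, and so that $\sigma_s=1$ unless $\sigma=n$. Then $k\le\sigma-\sigma_s$, because $k\le\sigma-1$ and $k\le n-2$. We may therefore choose integers $0\le\kappa_\ell\le\sigma_\ell$ with sum $k$ and with $\kappa_s=0$. The eliminated variables are the first $\kappa_\ell$ coordinates of $z_{\ell+1}$, for each level $\ell<s$.

Let $g=\lfloor(q-\epsilon)/s\rfloor\ge2$. Choose distinct unit vectors $p_1,\dots,p_g$ in the open positive quadrant, in angular order. For a small $\eta>0$, level $\ell\ge1$ has the inequalities
$$p_i^Tz_\ell-\eta\,h_{\ell,i}^Tz_{\ell+1}\le1,\qquad 1\le i\le g,$$
and level $0$ has the single inequality $z_0-\eta\,h_{0,1}^Tz_1\le1$. The coupling term is omitted if $\kappa_\ell=0$. If $\kappa_\ell=1$, then $h_{\ell,i}=(1,0)^T$. If $\kappa_\ell=2$, then $h_{\ell,i}$ alternates between $(1,0)^T$ and $(0,1)^T$. We add copies of $0\le1$ until there are $q$ inequalities, and let $D$ consist of the columns of the eliminated variables.

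A *selection* $\mathsf E$ consists of $\sigma_\ell$ consecutive inequalities from each level $\ell$.

**Lemma 20.** *For sufficiently small $\eta$, every selection $\mathsf E$ is exactly the set of tight inequalities at some feasible point, and these inequalities have independent normals. The rows of $D_{\mathsf E}$ positively span $\mathbb R^k$.*

*Proof.* Enlarge $\mathsf E$ so that it contains two consecutive inequalities from every level $\ell\ge1$. For $\eta=0$, the corresponding equations have a unique solution, at which all other inequalities are strict. This remains true for small $\eta$. The solution is then a simple vertex, and relaxing the added equations proves the first statement.

Give positive weights to the selected inequalities at level $s$, and proceed downwards. The weighted sum of the vectors $p_i$ at level $\ell+1$ has both coordinates positive. By the choice of $h_{\ell,i}$, its first $\kappa_\ell$ coordinates can be cancelled by positive weights at level $\ell$. This gives a positive dependence among the rows of $D_{\mathsf E}$.

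Finally, suppose that $D_{\mathsf E}y=0$. The lowest level has no eliminated variables. If those of level $\ell$ vanish, then the selected rows at that level force those of level $\ell+1$ to vanish. Hence $y=0$, and $D_{\mathsf E}$ has rank $k$. □

Let $K=\operatorname{range}D$. Let $L\subseteq\mathbb R^q$ be any subspace of dimension $n+1$ that contains the right-hand side and the $2s+\epsilon$ columns of the system. By Lemma 20, $K\subset L$ is a pair, and each selection is an equality set of $L$ whose coordinates are independent on $L$. It therefore defines a surviving face of dimension $n-\sigma=j$. The number of selections is at least
$$(g-1)^s\ge\left(\frac qs-2\right)^s\ge\left(\frac q{3s}\right)^s,$$
which completes the proof of Theorem 10. □

## 8 Consequences for Projection Algorithms

Suppose that $d\ge k+2$. Then (3) is the exact worst-case output size of any algorithm that returns an irredundant description of the projection. In particular, it is the largest value of the output parameter in the running time of ESP [7]. For fixed $k$ it is asymptotic to $2^{-k}\binom q{k+1}$. Table 1 gives an example.

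Table 1: Projection to $\mathbb R^6$ of a polytope with $q=20$ facets

| Eliminated variables $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Subset bound $\binom q{k+1}$ | 190 | 1140 | 4845 | 15504 |
| Exact maximum number of facets | 100 | 330 | 825 | 1584 |

For block elimination, (3) is also the largest possible number of extreme rays of the projection cone. In the polytope of Section 5.1 every one of these rays gives a different facet. Removing redundant inequalities therefore does not reduce the worst-case size of the output.

The same polytope is extremal at every step of Fourier–Motzkin elimination. Indeed, the first part of the proof of Proposition 16 applies unchanged when $D$ is replaced by its first $i$ columns. For each $i\le k$, the irredundant description after $i$ eliminations thus has the maximum size, given by (3) with $i$ in place of $k$.

## 9 Conclusion

We have determined the maximum number of facets of a projection when $d\ge\min\{k+2,m+1\}$, and the maximum number of vertices when $d\ge\min\{k+1,m+2\}$. All face numbers have been determined for one eliminated variable, and their order of growth has been found for all parameters.

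Several exact values remain open. They include most planar shadows and, for $k\ge2$, the face numbers not covered by Theorem 7 or by the dual of Theorem 9. The threshold $d\ge k+2$ for facets is sharp when $q$ is large. We have not proved that the threshold $d\ge k+1$ for vertices is sharp.
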